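\documentclass[english]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\opRange}{\operatorname{Range}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}_c}
\newcommand{\jap}[1]{\langle #1 \rangle}
\newcommand{\dbar}{\bar\partial}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\title{On the Hautus test and the minimal time\\ for LTI systems with rough control laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In finite dimension, the Hautus test decides controllability one frequency at a time. We show that a test of this kind remains exact in infinite dimension if rough control laws are allowed. For any $C_0$ semigroup on a Hilbert space and any admissible control operator, exact controllability in some finite time, with control laws in the dual of some Gevrey class, is equivalent to a Hautus inequality in frequency dependent norms, with constants $\exp(O(|s|^a))$ for some $a<1$. When this holds, the minimal time over all Gevrey classes is $\pi$ times a growth rate of the best constant along the imaginary axis. For $C_0$ groups we also obtain criteria and formulas for the minimal time with control laws in $L^2$, and in the union of the spaces $(H^N)^*$. We apply the test to a fluid-structure model and to a heat-Schr\"odinger equation with a measurable coefficient.
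\end{abstract}

\section{Introduction}
This paper deals with the linear time invariant (LTI) system
\begin{equation}\label{eq:system}
\left\lbrace \begin{array}{ccc}
\dot z(t) &=& Az(t)+Bu(t),\\
z(0) &=& z_0,
\end{array}\right.
\end{equation}
denoted $\Sigma(A,B)$. Our standing hypotheses are the usual ones \cite{Coron,TW}:
\begin{itemize}
\item The state space $X$ and the input space $U$ are complex Hilbert spaces, of any dimension;
\item $A$ generates a $C_0$ semigroup $(S_t)_{t\geq0}$ on $X$;
\item $B\in\Lc(U;D(A^*)^*)$ is an admissible control operator.
\end{itemize}
If the control is read backward from the final time $T$, the final state is $S_Tz_0+F_Tu$, where
\[
F_Tu=\int_0^TS_tBu(t)\,dt,\qquad (F_T^*\varphi)(t)=B^*S_t^*\varphi .
\]

Davron \cite{Davron} has extended the final state to control laws in $(H^N(0,T;U))^*$. He has shown that null controllability with such control laws amounts to an observability inequality with a finite order of defect,
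\begin{equation}\label{eq:defect}
\|S_T^*\varphi\|_X\lesssim\|F_T^*\varphi\|_{H^N(0,T;U)},\qquad \varphi\in D(A^{*N}).
\end{equation}
He has also shown that no value of $N$ is enough for the heat-wave system of Zhang and Zuazua \cite{ZZ}. This leads to two questions. Which systems become controllable when the control laws are rough enough? How much time is then needed? We answer both for exact controllability in the Gevrey scale, in terms of the stationary operators $s-A^*$ and $B^*$.

In finite dimension, controllability means that $(s-A^*)\varphi$ and $B^*\varphi$ never vanish together for $\varphi\neq0$ \cite{Hautus}. Russell and Weiss \cite{RW} found a quantitative version of this test which is necessary for exact controllability in Hilbert spaces, and Jacob and Zwart \cite{JZ04} showed that it is not sufficient. Sufficiency has since been obtained under structural assumptions. Firstly, for unitary groups a resolvent inequality is equivalent to exact controllability and gives an upper bound for the minimal time \cite{BZ,Miller}. Certain other groups are treated in \cite{JZ09}. Secondly, there are resolvent conditions for self-adjoint parabolic systems \cite{DM}, and for analytic semigroups with square function estimates \cite{HS}. Their relation to the minimal time is studied in \cite{ABGM}. Thirdly, for systems that reduce to a scalar nonharmonic Fourier series, the minimal time is given by Beurling's density theorem \cite{Beurling}. To our knowledge, neither an equivalence nor a formula for the time was available, frequency by frequency, for a general pair $(A,B)$.

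We now introduce the control laws and the test. For $\mu>1$ let $\cG^\mu(0,T;U)$ and $G^\mu(A)$ be the Hilbert spaces of Gevrey functions and Gevrey vectors defined by the norms
\[
\|y\|_{\cG^\mu}^2=\sum_{k\geq0}\frac{\|y^{(k)}\|^2_{L^2(0,T;U)}}{k!^{2\mu}},\qquad
\|z\|_{G^\mu(A)}^2=\sum_{k\geq0}\frac{\|A^kz\|_X^2}{k!^{2\mu}} .
\]
As in \cite{Davron}, $F_T$ extends by duality to $(\cG^\mu(0,T;U))^*$, which defines a generalized final state (see Section \ref{sec:gevrey}). The system is \emph{exactly controllable} at time $T$, with a given space of control laws, if for all $z_0,z_1\in X$ some $u$ in this space satisfies $S_Tz_0+F_Tu=z_1$. It is \emph{null controllable} if this holds for $z_1=0$.

\begin{Definition}\label{def:K}
For $s\in\mathbb C$ and $r>0$, the Hautus constant $\cK(s,r)\in[1,\infty]$ is the infimum of the numbers $K\geq1$ for which there is a Hilbert norm $\|\cdot\|_*$ on $X$ such that $\|\cdot\|_X\leq\|\cdot\|_*\leq K\|\cdot\|_X$ and
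\begin{equation}\label{eq:weighted}
\forall\varphi\in D(A^*),\qquad r\|\varphi\|_*\leq\|(s-A^*)\varphi\|_*+K\|B^*\varphi\|_U .
\end{equation}
Given a positive function $w$ on $\mathbb C$, the system satisfies the test $(H_w)$ if there are $c,C>0$ such that
\[
\forall s\in\mathbb C,\qquad \cK\big(s,\,c(|\Re s|+w(s))\big)\leq e^{Cw(s)} .
\]
\end{Definition}

With the original norm, \eqref{eq:weighted} is the usual Hautus inequality. With a weighted norm it has the form of a Carleman estimate for the resolvent equation. In contrast with criteria of Lyapunov type \cite{GC}, no relation is required between the norms used at different frequencies. The triangle inequality gives
\begin{equation}\label{eq:monotone}
\cK(s,r)\leq\cK(s',r')\qquad\text{if } r+|s-s'|\leq r'.
\end{equation}
Here is our first main result. We write $\jap s=(1+|s|^2)^{1/2}$.

\begin{Theorem}\label{theo:main}
The following assertions are equivalent.
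\begin{enumerate}
\item[(i)] For some $T>0$ and $\mu>1$, the system is exactly controllable at time $T$ with control laws in $(\cG^\mu(0,T;U))^*$.
\item[(ii)] For some $T>0$ and $\mu>1$, Gevrey vectors are reachable with ordinary controls, that is $G^\mu(A)\subset F_T(L^2(0,T;U))$.
\item[(iii)] For some $a\in(0,1)$, the test $(H_w)$ holds with $w(s)=\jap s^a$.
\item[(iv)] For some $a\in(0,1)$ and $C>0$, for all $s\in\mathbb C$, setting $n=\lceil\jap s^a\rceil$ and $r=n+|\Re s|$,
\[
\forall\varphi\in D(A^{*n}),\qquad
\|\varphi\|_X\leq C^n\left(\frac{\|(s-A^*)^n\varphi\|_X}{r^n}+\sum_{k=0}^{n-1}\frac{\|B^*(s-A^*)^k\varphi\|_U}{r^k}\right).
\]
\end{enumerate}
More precisely, (iii) and (iv) are equivalent for each $a$. They imply (i) and (ii) for all $\mu\in(1,1/a)$, and either of (i), (ii) implies them for all $a\in(1/\mu,1)$.
\end{Theorem}

The same constants determine the minimal time. For $0<a<1$ we put
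\[
\theta(a)=\limsup_{\tau\in\mathbb R,\ |\tau|\to\infty}\frac{\log\cK(i\tau,|\tau|^a)}{|\tau|^a}.
\]

\begin{Theorem}\label{theo:time}
Assume that (iii) holds with the exponent $a_0$, and let $a_0<a<1$. Then $\theta(a)$ is finite, and
\begin{enumerate}
\item (i) and (ii) hold whenever $T>\pi\theta(a)$ and $1<\mu<1/a$;
\item (i) and (ii) fail whenever $T<\pi\theta(a)$ and $\mu>1/a$.
\end{enumerate}
Consequently, the infimum of the times $T$ for which (i), or (ii), holds for some $\mu>1$ is
\[
T_*=\pi\lim_{a\to1^-}\theta(a).
\]
\end{Theorem}

\begin{Example}
Take $X=\ell^2(\mathbb Z)$, $U=\mathbb C$, $A^*e_k=ike_k$ and $B^*e_k=1$. Then $F_T^*\varphi=\sum_k\varphi_ke^{ikt}$ is an arbitrary $2\pi$-periodic function, so that $T_*=2\pi$ and $\theta(a)=2$. This value is the limit of the Jensen means $r^{-1}\sum_{0<|k|<r}\log(r/|k|)$. Thus $\theta/2$ plays the role of the density of the spectrum. It keeps a meaning when there is no eigenvalue, or when $U$ has infinite dimension.
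\end{Example}

For groups we also cover the classical control laws and those of \cite{Davron}.

\begin{Theorem}\label{theo:groups}
Assume that $A$ generates a $C_0$ group.
\begin{enumerate}
\item The infimum of the times of exact controllability with control laws in $L^2(0,T;U)$, taken to be $+\infty$ if there is no such time, is equal to
\[
\pi\limsup_{r\to\infty}\ \frac1r\log\sup_{\tau\in\mathbb R}\cK(i\tau,r).
\]
\item The inequality \eqref{eq:defect} holds for some $N$ and $T$ if and only if $(H_w)$ holds with $w(s)=\log(2+|s|)$. In that case, the infimum of the times $T$ for which \eqref{eq:defect} holds for some $N$ is equal to
\[
\pi\lim_{L\to\infty}\theta_0(L),\qquad \theta_0(L):=\limsup_{|\tau|\to\infty}\frac{\log\cK(i\tau,L\log|\tau|)}{L\log|\tau|}.
\]
\end{enumerate}
\end{Theorem}

Because a rough control law may concentrate at the final time, property (i) is not restricted to reversible systems. The first part of the next statement is an abstract version of an observation made in \cite{FCZ} for the heat equation.

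\begin{Corollary}\label{coro:parabolic}
If the system is null controllable with $L^2$ control laws at every time $T\leq1$, with a cost at most $C\exp(CT^{-m})$ for some $C,m>0$, then (i)--(iv) hold. If (i)--(iv) hold and the semigroup is analytic, then the system is null controllable with $L^2$ control laws at every time $T>0$.
\end{Corollary}

We do not characterize null controllability for general semigroups, and the endpoint $\mu=1/a$ is left undecided. The restriction $a<1$ is needed, see Section \ref{sec:counter}.

In Section \ref{sec:applications} we give two applications. For the model of \cite{ZZ} controlled from the heat side, the test gives exact controllability for $T>2$ and $\mu<2$ without any spectral analysis. For the equation $z_t=\Delta(\kappa z)+1_{\mathcal O}u$ on a smooth bounded domain, where $\kappa$ and $1/\kappa$ are bounded and measurable and $\Re\kappa\geq0$, it gives exact controllability for $T>0$ and $\mu<3/2$.

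The test provides holomorphic left inverses of $(s-A^*,B^*)$ on discs. The difficulty is that they are large and unrelated to each other. We overcome it with a maximum principle for the distance to the range of this pencil. Several of our tools are classical. Entire B\'ezout identities are used for controllability in \cite{Yamamoto}, and the infinite products of Section \ref{sec:gevrey} are the ultradifferential operators of \cite{Komatsu}. We use the Cauchy-Green formula as in \cite{Dynkin}. Comparing a density with the Laplacian of a weight is familiar from interpolation theory \cite{BOC}.

Section \ref{sec:gevrey} sets up the functional spaces and Section \ref{sec:left} translates the tests into left inverses. Section \ref{sec:necessity} deals with necessity and Section \ref{sec:sufficiency} with sufficiency. The results stated above are deduced in Section \ref{sec:proofs}.

\section*{Notations}
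We write $s=\sigma+i\tau$, $s_0=\sigma_0+i\tau_0$ and $\sigma_+=\max(\sigma,0)$. The open disc of center $s_0$ and radius $r$ is $\mathbb D(s_0,r)$, and $\dbar=(\partial_\sigma+i\partial_\tau)/2$. The space of bounded operators from $X$ to $Y$ is $\Lc(X;Y)$. The constants $c,C>0$ may change from line to line. We fix $M,\omega\geq1$ such that $\|S_t\|\leq Me^{(\omega-1)t}$.

\section{Construction of the Gevrey spaces}\label{sec:gevrey}
\subsection{The final state}
The space $G^\mu(A^*)$ is dense in $X$. Indeed it contains $\int\beta(t)S_t^*\varphi\,dt$ for all $\varphi\in X$ and all $\beta\in C_c^\infty(0,\infty)$ of Gevrey order less than $\mu$. The space $\cG^\mu(0,T;U)$ contains the polynomials, hence is dense in $L^2(0,T;U)$. We may thus take their anti-duals with respect to these pivots.

Since $\partial_t^kF_T^*=F_T^*A^{*k}$, admissibility shows that $F_T^*$ is bounded from $G^\mu(A^*)$ to $\cG^\mu(0,T;U)$. Its adjoint extends $F_T$ to a bounded operator from $(\cG^\mu(0,T;U))^*$ to $G^\mu(A^*)^*\supset X$. By the Douglas Lemma, used as in \cite[Section 5]{Davron}, property (i) at $(T,\mu)$ is equivalent to
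\begin{equation}\label{eq:obs_gevrey}
\|\varphi\|_X\lesssim\|F_T^*\varphi\|_{\cG^\mu},\qquad\varphi\in G^\mu(A^*).
\end{equation}
For null controllability, $\|\varphi\|_X$ is replaced by $\|S_T^*\varphi\|_X$.

\subsection{A regularizing operator}
If $\gamma$ is holomorphic near the half-plane $\{\sigma\leq\omega\}$ and is $O(|s|^{-2})$ there, we set
\begin{equation}\label{eq:calculus}
\gamma(A^*)=\frac1{2\pi i}\int_{\omega-i\infty}^{\omega+i\infty}\gamma(s)(s-A^*)^{-1}ds .
\end{equation}
For $\gamma(s)=e^{ts}\prod_{k=1}^m(\lambda_k-s)^{-1}$, with $t\geq0$, $m\geq2$ and $\lambda_k>\omega$, Plancherel's formula gives the expected value $S_t^*\prod_k(\lambda_k-A^*)^{-1}$. Moreover, if $(s_0-\cdot)\gamma$ is also $O(|s|^{-2})$, then
\begin{equation}\label{eq:mult}
\gamma(A^*)(s_0-A^*)\varphi=\big((s_0-\cdot)\gamma\big)(A^*)\varphi,\qquad\varphi\in D(A^*),
\end{equation}
because the integral of $\gamma$ over the line $\sigma=\omega$ vanishes.

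Fix $\nu>1$ and put
\[
\lambda_k=\omega+k^\nu,\qquad P_m(s)=\prod_{k=1}^m\frac{\lambda_k-s}{k^\nu},\qquad P=\lim_{m\to\infty}P_m,\qquad W_k=k^\nu(\lambda_k-A^*)^{-1}.
\]
Let $t_k$ be independent exponential random variables with means $k^{-\nu}$. Then $W_k=\mathbb E[e^{-\omega t_k}S^*_{t_k}]$, so any product of distinct $W_k$ has norm at most $M$. The products $W_1\cdots W_m$ converge strongly to
\[
W=\mathbb E\big[e^{-\omega t_\infty}S^*_{t_\infty}\big],\qquad t_\infty=\sum_kt_k .
\]

\begin{Lemma}\label{lem:W}
The following properties hold, and 2 and 3 also hold for $(A,W^*)$ in place of $(A^*,W)$.
\begin{enumerate}
\item $|P_m(s)|\leq Ce^{C|s|^{1/\nu}}$ on $\mathbb C$, uniformly in $m$, and $|P(s)|\geq ce^{c|s|^{1/\nu}}$ for $\sigma\leq\omega$. Moreover $W=(1/P)(A^*)$.
\item If $\mu>\nu$, then $W\in\Lc(X;G^\mu(A^*))$.
\item If $\mu<\nu$, the Taylor series of $P$ defines bounded operators $P(A^*):G^\mu(A^*)\to X$ and $P(\partial_t):\cG^\mu\to L^2$, and $WP(A^*)$ is the identity on $G^\mu(A^*)$.
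\end{enumerate}
\end{Lemma}

\begin{proof}
The upper bound comes from $\sum_k\log(1+x/k^\nu)\leq Cx^{1/\nu}$. For $\sigma\leq\omega$ the $k$-th factor of $P$ has modulus at least $\max(1,|s-\omega|/k^\nu)$. Hence $|P(s)|\geq\sup_m|s-\omega|^m/m!^\nu$, which gives the lower bound. It also lets us pass to the limit in $W_1\cdots W_m=(1/P_m)(A^*)$ by dominated convergence.

Since $A^*W_k=\lambda_kW_k-k^\nu$ has norm at most $Ck^\nu$, we have $\|A^{*m}W\|\leq MC^mm!^\nu$, which gives 2.

By Cauchy's inequality on the circle $|s|=k^\nu$, the $k$-th Taylor coefficients of $P$ and of all the $P_m$ are bounded by $C^{k+1}/k!^\nu$. This gives the boundedness in 3, as well as $P_m(A^*)\varphi\to P(A^*)\varphi$ on $G^\mu(A^*)$. We conclude by letting $m\to\infty$ in $W_1\cdots W_mP_m(A^*)\varphi=\varphi$.
\end{proof}

\begin{Lemma}\label{lem:reduction}
Consider the inequality
\begin{equation}\label{eq:obs_W}
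\|W\varphi\|_X\lesssim\|F_T^*\varphi\|_{L^2(0,T;U)},\qquad\varphi\in X.
\end{equation}
It implies (i) and (ii) at $(T,\mu)$ for all $\mu\in(1,\nu)$. It is implied by (ii) at $(T,\mu)$ if $\mu>\nu$.
\end{Lemma}

\begin{proof}
By the Douglas Lemma, \eqref{eq:obs_W} means that $\opRange W^*\subset F_T(L^2)$. By Lemma \ref{lem:W}, $\opRange W^*$ contains $G^\mu(A)$ if $\mu<\nu$, and is contained in it if $\mu>\nu$. Finally, \eqref{eq:obs_W} applied to $P(A^*)\varphi$ reads $\|\varphi\|_X\lesssim\|P(\partial_t)F_T^*\varphi\|_{L^2}$, whence \eqref{eq:obs_gevrey}.
\end{proof}

\section{Left inverses}\label{sec:left}
Let $Y=X\times U$ and consider the pencil
\[
H(s):D(A^*)\longrightarrow Y,\qquad H(s)\varphi=\big((s-A^*)\varphi,\,B^*\varphi\big).
\]
By a \emph{left inverse} on an open subset of $\mathbb C$ we mean a holomorphic function $\mathcal I$, with values in $\Lc(Y;X)$, such that $\mathcal I(s)H(s)\varphi=\varphi$ for all $\varphi\in D(A^*)$. For instance, $(\xi,\eta)\mapsto(s-A^*)^{-1}\xi$ is a left inverse on the resolvent set of $A^*$. We call it the trivial one.

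\subsection{The weighted test}
\begin{Lemma}\label{lem:norms}
\begin{enumerate}
\item If there is a left inverse on $\mathbb D(s_0,r)$ bounded by $\Lambda$, then $\cK(s_0,r)\leq1+r\Lambda$.
\item If $\cK(s_0,r)<K$ and $0<q<1$, there is a left inverse on $\mathbb D(s_0,qr)$ bounded by $C_qK/r$, where $C_q$ only depends on $q$.
\end{enumerate}
\end{Lemma}

\begin{proof}
1. Write $\mathcal I(s)(\xi,\eta)=\mathcal I_1(s)\xi+\mathcal I_2(s)\eta$. We use the Hardy norm, defined by $\|\sum_k x_k(s-s_0)^k\|_{\mathcal H}^2=\sum_kr^{2k}\|x_k\|_X^2$, which is at most the supremum norm on the disc. Put
\[
\|\varphi\|_*^2=\|\varphi\|_X^2+r^2\|\mathcal I_1(\cdot)\varphi\|_{\mathcal H}^2,
\]
so that $\|\varphi\|_X\leq\|\varphi\|_*\leq(1+r\Lambda)\|\varphi\|_X$. For $\varphi\in D(A^*)$,
\[
\varphi-(s-s_0)\mathcal I_1(s)\varphi=\mathcal I_1(s)(s_0-A^*)\varphi+\mathcal I_2(s)B^*\varphi .
\]
The Hardy norm of the left hand side is exactly $\|\varphi\|_*$. Therefore $r\|\varphi\|_*\leq\|(s_0-A^*)\varphi\|_*+r\Lambda\|B^*\varphi\|_U$.

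2. Let $q'=(1+q)/2$. Squaring \eqref{eq:weighted} and using Young's inequality, we get
\[
q'r\|\varphi\|_*\leq\|H(s_0)\varphi\|_*,\qquad\text{where } \|(\xi,\eta)\|_*^2:=\|\xi\|_*^2+C_qK^2\|\eta\|_U^2 .
\]
Let $\mathcal I^0=(\mathcal I_1^0,\mathcal I_2^0)$ invert $H(s_0)$ on its range and vanish on the orthogonal complement. Its norm is at most $1/(q'r)$ for the starred norms, and $\mathcal I^0H(s)=I+(s-s_0)\mathcal I_1^0$. Hence $\mathcal I(s)=(I+(s-s_0)\mathcal I_1^0)^{-1}\mathcal I^0$ has the required properties.
\end{proof}

In particular, for $w(s)=\jap s^a$ or $w(s)=\log(2+|s|)$, the test $(H_w)$ means that for some $c,C>0$,
\begin{equation}\label{eq:local}
\text{every disc }\mathbb D\big(s_0,c(|\sigma_0|+w(s_0))\big)\text{ carries a left inverse bounded by }e^{Cw(s_0)} .
\end{equation}

A left inverse also measures the distance to $\opRange H(s)$. Indeed
\[
\tilde{\mathcal I}(s)(\xi,\eta)=(\omega-A^*)^{-1}\big(\xi+(\omega-s)\mathcal I(s)(\xi,\eta)\big)
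\]
is another left inverse, with values in $D(A^*)$. We call $\Pi(s)=I-H(s)\tilde{\mathcal I}(s)\in\Lc(Y;Y)$ the \emph{projector} of $\mathcal I$. It is holomorphic and vanishes on $\opRange H(s)$, and $v-\Pi(s)v\in\opRange H(s)$ for all $v\in Y$. With $d=\operatorname{dist}(v,\opRange H(s))$ we thus have
\begin{equation}\label{eq:projector}
d\leq\|\Pi(s)v\|_Y\leq\|\Pi(s)\|\,d,\qquad\|\Pi(s)\|\leq C\jap s^2\big(1+\|\mathcal I(s)\|\big).
\end{equation}

\subsection{The iterated test}
\begin{Proposition}\label{prop:iterated}
For each $a\in(0,1)$, the assertions (iii) and (iv) are equivalent.
\end{Proposition}

\begin{proof}
If \eqref{eq:weighted} holds with the radius $r'$, applying it successively to $(s-A^*)^k\varphi$, $0\leq k<n$, gives
\[
\|\varphi\|_X\leq K\Big(r'^{-n}\|(s-A^*)^n\varphi\|_X+\sum_{k<n}r'^{-k-1}\|B^*(s-A^*)^k\varphi\|_U\Big).
\]
Thus (iii) implies (iv).

Assume (iv), fix $s_0$, and let $n,r$ be the corresponding parameters. Note that $r$ and $\jap{s_0}$ are at most $C^n$. By orthogonal projection, as above, there are operators $V_0,\dots,V_n$ with $\|V_k\|\leq C_1^nr^{-k}$, where $C_1\geq1$, such that
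\begin{equation}\label{eq:kalman}
I=V_n(s_0-A^*)^n+\sum_{k<n}V_kB^*(s_0-A^*)^k\qquad\text{on }D(A^{*n}).
\end{equation}
Let $\lambda=s_0+(\omega+2)r$ and $R=(\lambda-A^*)^{-1}$. Since $\Re\lambda\geq\omega+r$, we have $\|R\|\leq M/r$, $\|(s_0-A^*)R\|\leq C$ and $\|R\|_{\Lc(X;D(A^*))}\leq C\jap{s_0}$. For $|s-s_0|\leq r$ and $k\leq n$ define
\[
D(s)=\sum_{j<n}(\lambda-s)^jR^{j+1},\qquad E_k(s)=\sum_{j<k}(s_0-s)^{k-1-j}(s_0-A^*)^j(\lambda-s)^nR^n .
\]
Their norms in $\Lc(X;D(A^*))$ are at most $C^n$ and $C^nr^k$, respectively. If $H(s)\varphi=(\xi,\eta)$, the vector $\tilde\varphi=(\lambda-s)^nR^n\varphi$ satisfies
\[
\tilde\varphi=\varphi-D(s)\xi,\qquad(s_0-A^*)^k\tilde\varphi=(s_0-s)^k\tilde\varphi+E_k(s)\xi .
\]
Applying \eqref{eq:kalman} to $\tilde\varphi$, we find
\[
\big(I-(s_0-s)^nV_n\big)\tilde\varphi=V_nE_n(s)\xi+\sum_{k<n}V_k\Big((s_0-s)^k\big(\eta-B^*D(s)\xi\big)+B^*E_k(s)\xi\Big).
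\]
For $|s-s_0|<r/(2C_1)$ the operator on the left has an inverse of norm at most $2$. This expresses $\tilde\varphi$, and then $\varphi=\tilde\varphi+D(s)\xi$, in terms of $(\xi,\eta)$. The expression is holomorphic in $s$ and has norm at most $C^n$. Hence \eqref{eq:local} holds.
\end{proof}

\section{Necessity of the test}\label{sec:necessity}
\subsection{An entire left inverse}
\begin{Proposition}\label{prop:entire}
Assume either that \eqref{eq:obs_gevrey} holds and $w(s)=\jap s^a$ with $1/\mu<a<1$, or that $\|\varphi\|_X\lesssim\|F_T^*\varphi\|_{H^N}$ on $D(A^{*N})$ and $w(s)=\log(2+|s|)$. Then there is a left inverse on $\mathbb C$ such that
\begin{equation}\label{eq:entire}
\|\mathcal I(s)\|\leq e^{T\sigma_++Cw(s)} .
\end{equation}
\end{Proposition}

\begin{proof}
We start with the Gevrey case and take $\nu=1/a<\mu$.

\underline{Step 1:} We regularize the state. From $I-m^{-\nu}(\lambda_m-s)W_m=m^{-\nu}W_m(s-A^*)$ and a telescoping sum we obtain, on $D(A^*)$,
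\begin{equation}\label{eq:telescope}
P(s)W=I-D(s)(s-A^*),\qquad D(s)=\sum_{m\geq1}m^{-\nu}P_{m-1}(s)W_1\cdots W_m,
\end{equation}
where $P_0=1$. The products $W_1\cdots W_m$ are uniformly bounded in $\Lc(X;D(A^*))$. So $D$ is entire with values in this space, and is bounded by $e^{Cw(s)}$.

\underline{Step 2:} We solve an ordinary differential equation. For $y_1\in\cG^\mu$ and $\eta\in U$, let $y=J(s)(y_1,\eta)$ be the solution of $sy-\dot y=y_1$, $y(0)=\eta$. Then $\|y\|_{L^2}\lesssim e^{T\sigma_+}(\|y_1\|_{L^2}+\|\eta\|_U)$ and
\[
y^{(k)}=s^ky-\sum_{j<k}s^{k-1-j}y_1^{(j)} .
\]
Since $k!\geq j!\,(k-1-j)!$, Young's inequality for sequences gives
\[
\|y\|_{\cG^\mu}\leq\Big(\sum_k\frac{|s|^k}{k!^\mu}\Big)\big(\|y\|_{L^2}+\|y_1\|_{\cG^\mu}\big)\leq e^{\mu|s|^{1/\mu}}\big(\|y\|_{L^2}+\|y_1\|_{\cG^\mu}\big).
\]
Thus $J$ is entire with values in $\Lc(\cG^\mu\times U;\cG^\mu)$, and is bounded by $e^{T\sigma_++Cw(s)}$.

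\underline{Step 3:} By \eqref{eq:obs_gevrey} there is $\mathcal R\in\Lc(\cG^\mu;X)$ with $\mathcal RF_T^*=I$ on $G^\mu(A^*)$. Define
\[
\mathcal I(s)(\xi,\eta)=D(s)\xi+\mathcal RJ(s)\big(P(s)F_T^*W\xi,\ \eta-B^*D(s)\xi\big).
\]
By Lemma \ref{lem:W} this is entire and satisfies \eqref{eq:entire}. Let $(\xi,\eta)=H(s)\varphi$ and $\tilde\varphi=P(s)W\varphi\in G^\mu(A^*)$. By \eqref{eq:telescope}, the function $y=F_T^*\tilde\varphi$ satisfies $y(0)=\eta-B^*D(s)\xi$ and $sy-\dot y=P(s)F_T^*W\xi$. Hence $\mathcal I(s)(\xi,\eta)=D(s)\xi+\tilde\varphi=\varphi$.

In the Sobolev case we may assume $N\geq1$. We argue in the same way with $\nu=2$, replacing $P$, $W$ and $\cG^\mu$ by $P_N$, $W_1\cdots W_N$ and $H^N$. All the sums are then finite and all the losses are polynomial in $s$.
\end{proof}

\subsection{The sharp constant}
On the disc $\mathbb D(i\tau_0,r)$, the bound \eqref{eq:entire} is about $e^{Tr}$. A better left inverse can be chosen there.

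\begin{Proposition}\label{prop:pi}
Let $w(s)=\jap s^a$ with $0<a<1$, or $w(s)=\log(2+|s|)$. If there is a left inverse on $\mathbb C$ satisfying \eqref{eq:entire}, then $(H_w)$ holds and
\begin{equation}\label{eq:pi}
\forall\tau_0\in\mathbb R,\quad\forall r\geq1,\qquad\log\cK(i\tau_0,r)\leq\frac{Tr}\pi+Cw(|\tau_0|+r).
\end{equation}
\end{Proposition}

\begin{proof}
\underline{Step 1:} We check \eqref{eq:local} with $c=1/4$. If $\sigma_0\leq2\omega+w(s_0)$, then $\sigma_++w(s)\lesssim w(s_0)$ on the disc, and we use $\mathcal I$. Otherwise the disc lies in $\{\sigma>\omega\}$, and we use the trivial left inverse.

\underline{Step 2:} We build a scalar multiplier. Let $h$ be the harmonic function in the unit disc with boundary values $(\Re\zeta)_+$. As $(\Re\zeta)_+$ is subharmonic, $h(\zeta)\geq(\Re\zeta)_+$. For $-1<t<1$, Poisson's formula gives
\[
h(it)=\frac{1-t^2}{2\pi}\int_{-\pi/2}^{\pi/2}\frac{\cos\vartheta\,d\vartheta}{1+t^2-2t\sin\vartheta}=\frac{(1-t^2)\operatorname{artanh}t}{\pi t}\leq\frac1\pi .
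\]
By the maximum principle, $h\leq1/\pi$ in the left half-disc. Since $h$ vanishes on the left half-circle, it extends by odd reflection to the simply connected set $\{|\zeta|<1\}\cup\{\Re\zeta<0\}$, and the extension is nonpositive for $|\zeta|\geq1$.

Put $s_1=i\tau_0+\omega+3$ and $r_1=r+\omega+3$, so that $\mathbb D(i\tau_0,r)\subset\mathbb D(s_1,r_1)$. Let $f$ be holomorphic on $\mathbb D(s_1,r_1)\cup\{\sigma<\omega+3\}$, with $\log|f(s)|=Tr_1h((s-s_1)/r_1)$. Then
\begin{equation}\label{eq:f}
|f(s)|\leq Ce^{Tr/\pi}\quad\text{for }\sigma<\omega+3,\qquad|f(s)|\geq ce^{T\sigma_+}\quad\text{on }\mathbb D(i\tau_0,r).
\end{equation}

\underline{Step 3:} Let $\lambda=\omega+1$ and $R=(\lambda-A^*)^{-1}$. For $s\in\mathbb D(i\tau_0,r)$ set
\[
\gamma(\zeta)=\frac{f(\zeta)}{(\lambda-\zeta)^2},\qquad\gamma_s(\zeta)=\frac{f(s)-f(\zeta)}{(s-\zeta)(\lambda-\zeta)^2}.
\]
By \eqref{eq:calculus} and \eqref{eq:f}, using Cauchy's inequality for $f'$ when $|s-\zeta|\leq1$,
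\[
\|\gamma(A^*)\|\lesssim e^{Tr/\pi},\qquad\|\gamma_s(A^*)\|\lesssim e^{Tr/\pi}+|f(s)| .
\]
By \eqref{eq:mult}, $f(s)R^2\varphi=\gamma(A^*)\varphi+\gamma_s(A^*)(s-A^*)\varphi$ on $D(A^*)$. We also have $\varphi=(\lambda-s)^2R^2\varphi+(R+(\lambda-s)R^2)(s-A^*)\varphi$. Therefore
\[
(\xi,\eta)\longmapsto\big(R+(\lambda-s)R^2\big)\xi+\frac{(\lambda-s)^2}{f(s)}\Big(\gamma(A^*)\mathcal I(s)(\xi,\eta)+\gamma_s(A^*)\xi\Big)
\]
is a left inverse on $\mathbb D(i\tau_0,r)$. By \eqref{eq:entire} and \eqref{eq:f} its norm is at most $e^{Tr/\pi+Cw(s)}$. Lemma \ref{lem:norms} gives \eqref{eq:pi}.
\end{proof}

\section{Sufficiency of the test}\label{sec:sufficiency}
\subsection{Subharmonic weights}
The test $(H_w)$ is unchanged if $w$ is replaced by a comparable function, and it is convenient to choose one that is harmonic off the imaginary axis. With $Z=8+|\sigma|+i\tau$, we call \emph{gauge} a function of one of the forms
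\[
\ell(s)=\Re Z^a\quad(0<a<1),\qquad\ell(s)=L\log|Z|\quad(L\geq1).
\]
They are comparable to $\jap s^a$ and to $\log(2+|s|)$, respectively. In both cases
\begin{equation}\label{eq:gradient}
|\sigma|\,|\nabla\ell|\leq q\,\ell\qquad\text{for some }q<1 .
\end{equation}
Indeed, in the first case $q=a$ works, because $|\sigma|\leq|Z|\cos(\arg Z)\leq|Z|\cos(a\arg Z)$. In the second case $q=1/2$ works, because $\log|Z|\geq2$.

To a gauge $\ell$ we associate
\[
\Psi_\ell=\ell\,\phi(\sigma/\ell),\qquad\phi(x)=x\Big(\frac\pi2+\arctan x\Big)-\frac12\log(1+x^2).
\]
Since $\pi x_+-\phi(x)=|x|\arctan(1/|x|)+\frac12\log(1+x^2)$, we have
\begin{equation}\label{eq:Psi_size}
0\leq\pi\sigma_+-\Psi_\ell\leq\mathcal E_\ell,\qquad\mathcal E_\ell:=\ell\,\big(1+\log(1+|\sigma|/\ell)\big).
\end{equation}
The derivative of $\ell\phi(\sigma/\ell)$ with respect to $\ell$ is $-\frac12\log(1+\sigma^2/\ell^2)$, which vanishes for $\sigma=0$. Hence $\Psi_\ell$ is $C^1$ across the imaginary axis. Off this axis $\ell$ is harmonic, and $\phi''(x)=1/(1+x^2)$. So, in the sense of distributions on $\mathbb C$,
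\begin{equation}\label{eq:Psi_laplacian}
\Delta\Psi_\ell=\frac{\ell}{\ell^2+\sigma^2}\Big|\nabla\sigma-\frac\sigma\ell\nabla\ell\Big|^2\geq(1-q)^2\frac\ell{\ell^2+\sigma^2},
\end{equation}
by \eqref{eq:gradient}.

The \emph{gain} of a continuous function $\psi$ on a disc $\mathbb D(s_0,\rho)$ is its mean value over the boundary circle minus $\psi(s_0)$. If $\Delta\psi\geq b\geq0$ in the disc, the gain is at least $b\rho^2/4$.

\begin{Definition}\label{def:adapted}
Let $\ell$ be a gauge and $T_0\geq0$. A continuous function $\psi:\mathbb C\to\mathbb R$ is a weight of type $(\ell,T_0)$ if there is $C>0$ with the following properties.
\begin{enumerate}
\item $-C\mathcal E_\ell\leq\psi\leq T_0\sigma_++C\ell$ on $\mathbb C$.
\item Every $s_0\in\mathbb C$ is the center of a closed disc of radius
\[
0<\rho\leq\min\big(\jap{s_0}/2,\ |\sigma_0|/2+C\ell(s_0)\big)
\]
near which there is a left inverse. Its projector is bounded on the disc by a number $K\in[1,e^{C\ell(s_0)}]$, and the gain of $\psi$ on the disc is at least $\log(2K)$.
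\end{enumerate}
\end{Definition}

\begin{Proposition}\label{prop:weights}
Assume $(H_w)$, where $w=\Re Z^{a_0}$ with $0<a_0<1$, or $w=\log|Z|$.
\begin{enumerate}
\item There is a weight of type $(w,T_0)$ for some $T_0$.
\item Let $0<\varepsilon<1/10$. In the first case let $a\in(a_0,1)$, $\ell=\Re Z^a$ and $\theta=\theta(a)$. In the second case let $\ell=Lw$ and $\theta=\theta_0(L)$, where $L$ is larger than a number depending only on $\varepsilon$ and on the system. If $\theta<\infty$, there is a weight of type $(\ell,T_0)$ with
\[
T_0=\frac{\pi(\theta+2\varepsilon)}{1-10\varepsilon}+\pi\varepsilon .
\]
\end{enumerate}
\end{Proposition}

\begin{proof}
Call \emph{standard} the discs of center $s_0$ and radius $c(|\sigma_0|+w(s_0))$, with $c$ small. By \eqref{eq:local} and \eqref{eq:projector}, they meet the requirements of Definition \ref{def:adapted} that do not involve $\psi$, with $\log(2K)\leq C_2w(s_0)$. On such a disc $\ell(s)$ is comparable to $\ell(s_0)$, and $|\sigma|\leq2|\sigma_0|+w(s_0)$. By \eqref{eq:Psi_laplacian}, the gain of $\Psi_\ell$ is thus at least
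\begin{equation}\label{eq:gain}
c_1\,\ell(s_0)\left(\frac{|\sigma_0|+w(s_0)}{|\sigma_0|+w(s_0)+\ell(s_0)}\right)^2,
\end{equation}
where $c_1>0$ does not depend on $s_0$ nor on $L$.

1. For $\ell=w$ this is at least $c_1w(s_0)/4$. By \eqref{eq:Psi_size}, $\psi=(4C_2/c_1)\Psi_w$ is a weight of type $(w,4\pi C_2/c_1)$.

2. Let $T_1=\pi(\theta+2\varepsilon)/(1-10\varepsilon)$ and
\[
\psi=T_1\sigma_++\varepsilon\Psi_\ell+N_1\log\jap s,
\]
with $N_1\geq0$ to be chosen. The first property of Definition \ref{def:adapted} follows from \eqref{eq:Psi_size}. The three terms are subharmonic, so for each $s_0$ it is enough that one of them provides the gain.

\underline{Case 1:} $|s_0|$ is large and $|\sigma_0|\geq\varepsilon\ell(s_0)$. We use the standard disc. By \eqref{eq:gain} the gain of $\varepsilon\Psi_\ell$ is at least $c_1\varepsilon^3\ell(s_0)/4$. This exceeds $C_2w(s_0)$, either because $a>a_0$ or because $L$ is large.

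\underline{Case 2:} $|s_0|$ is large and $|\sigma_0|<\varepsilon\ell(s_0)$. Let $r=|\tau_0|^a$, or $r=L\log|\tau_0|$. Then $\ell(s_0)\leq2r$, so that $|\sigma_0|\leq2\varepsilon r$. We take $\rho=(1-3\varepsilon)r$. The closed disc of center $s_0$ and radius $\rho$ lies in $\mathbb D(i\tau_0,(1-\varepsilon/2)r)$. By the definition of $\theta$, Lemma \ref{lem:norms} and \eqref{eq:projector}, it carries a projector bounded by $K=C\jap{\tau_0}^2e^{(\theta+\varepsilon)r}$. Thus $\log(2K)\leq(\theta+2\varepsilon)r$ for $|s_0|$ large, provided that $\varepsilon L\geq3$ in the logarithmic case. On the other hand the mean value of $(\rho\cos\vartheta)_+$ is $\rho/\pi$, so the gain of $T_1\sigma_+$ is at least
\[
T_1\Big(\frac\rho\pi-|\sigma_0|\Big)\geq\frac{T_1}\pi(1-10\varepsilon)r=(\theta+2\varepsilon)r .
\]

\underline{Case 3:} $s_0$ lies in the remaining bounded set. We use the standard disc. Since $\Delta\log\jap s=2\jap s^{-4}$, the last term of $\psi$ provides the gain if $N_1$ is large.
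\end{proof}

\subsection{A maximum principle}
The next statement is the central step of the paper.

\begin{Proposition}\label{prop:max}
Assume $(H_w)$ for a gauge $w$. Let $\psi$ be a weight of type $(\ell,T_0)$, where $w\lesssim\ell$, and let $T>T_0$.
\begin{enumerate}
\item If $\ell=\Re Z^a$, then \eqref{eq:obs_W} holds for all $\nu\in(1,1/a)$.
\item If $\ell=L\log|Z|$, then \eqref{eq:defect} holds for some $N$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Fix $\varphi\in D(A^*)$, let $y=F_T^*\varphi$, and denote by $\|y\|$ its norm in $L^2(0,T;U)$. No constant below depends on $\varphi$.

\underline{Step 1:} We attach an almost holomorphic function to $\varphi$. Let $\chi\in C^\infty(\mathbb R;[0,1])$ vanish on $(-\infty,-1]$ and equal $1$ on $[0,\infty)$. Put
\[
v(s)=\Big(\varphi,\ \chi(\sigma)\int_0^Te^{-st}y(t)\,dt\Big)\in Y,\qquad d(s)=\operatorname{dist}\big(v(s),\opRange H(s)\big).
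\]
Then $\|v\|_Y\lesssim\|\varphi\|_X$. Moreover $\dbar v$ is supported in the strip $\{-1\leq\sigma\leq0\}$, and $\|\dbar v\|_Y\lesssim\|y\|$. For $\sigma\geq0$ we compute
\[
H(s)\int_0^Te^{-st}S_t^*\varphi\,dt=v(s)-\big(e^{-sT}S_T^*\varphi,\,0\big).
\]
We therefore have the a priori bound
\begin{equation}\label{eq:apriori}
d(s)\lesssim e^{-T\sigma_+}\|\varphi\|_X,\qquad s\in\mathbb C.
\end{equation}

\underline{Step 2:} We make the weight decay along the imaginary axis. For $\Lambda\geq8$, let $\ell_\Lambda$ be defined as $\ell$, with $8$ replaced by $\Lambda$ in $Z$. Then $\ell\leq\ell_\Lambda\leq\ell+C_\Lambda$. Put
\[
\psi_1=\psi+(T-T_0)\sigma_+-N_2\ell_\Lambda .
\]
Whatever $\Lambda$ is, $\psi_1\leq T\sigma_+-(N_2-C)\ell$.

Suppose that one of the discs of Definition \ref{def:adapted} meets the strip. Then $|\sigma_0|\leq\rho+1$, hence $|\sigma_0|+\rho\lesssim\ell(s_0)$. Also $\ell(s)\geq c\,\ell(s_0)$ on the disc. We can thus fix $N_2$ so large that $\psi_1\leq T\sigma_+$ on $\mathbb C$, and
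\begin{equation}\label{eq:strip}
\rho Ke^{\psi_1}\leq1\qquad\text{on each of the discs that meet the strip.}
\end{equation}

The function $\psi_1-\psi$ is harmonic off the imaginary axis. Across this axis its $\sigma$-derivative jumps by at least $T-T_0-2N_2\sup|\nabla\ell_\Lambda|$. We fix $\Lambda$ so large that this is nonnegative. Then $\psi_1-\psi$ is subharmonic, so the gain of $\psi_1$ on each disc is still at least $\log(2K)$. Note also that $\psi_1\geq-C\mathcal E_\ell$.

\underline{Step 3:} We claim that
\begin{equation}\label{eq:claim}
m:=\sup_{s\in\mathbb C}\,d(s)e^{\psi_1(s)}\lesssim\|y\| .
\end{equation}
By \eqref{eq:apriori}, $m$ is finite. Fix $s_0$, and let $\mathbb D$, $\rho$, $\Pi$ and $K$ be given by Definition \ref{def:adapted}. The function $g=\Pi v$ satisfies $\dbar g=\Pi\,\dbar v$. Write $g=g_0+g_1$, where
\[
g_1(s)=\frac1\pi\int_{\mathbb D}\frac{\dbar g(\zeta)}{s-\zeta}\,d^2\zeta .
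\]
Then $g_0$ is holomorphic in $\mathbb D$ and continuous on $\overline{\mathbb D}$. If the disc does not meet the strip, $g_1=0$. Otherwise $\|g_1\|_Y\lesssim\rho K\|y\|$. By \eqref{eq:strip}, in both cases
\[
\|g_1\|_Y\leq C_3\|y\|e^{-\psi_1}\qquad\text{on }\overline{\mathbb D},
\]
with $C_3$ independent of $s_0$. By \eqref{eq:projector} we have $\|g\|_Y\leq Kd$, so that
\[
\|g_0\|_Y\leq\big(Km+C_3\|y\|\big)e^{-\psi_1}\qquad\text{on }\partial\mathbb D .
\]
Now $\log\|g_0\|_Y$ is subharmonic. Taking the mean value over the circle and using the gain of $\psi_1$, we get
\[
\|g_0(s_0)\|_Y\leq\frac{Km+C_3\|y\|}{2K}\,e^{-\psi_1(s_0)} .
\]
Since $d(s_0)\leq\|g(s_0)\|_Y$ and $K\geq1$, it follows that
\[
d(s_0)e^{\psi_1(s_0)}\leq\frac m2+\frac32C_3\|y\| .
\]
Taking the supremum over $s_0$ proves \eqref{eq:claim}.

\underline{Step 4:} We recover the state from $d$. Glue the left inverses of \eqref{eq:local} with a partition of unity made of lattice translates of one function with small support. Then glue the result to the trivial left inverse, with a cut-off function of $\sigma$ that varies in $[\omega-\frac12,\omega]$. We obtain a smooth function $\mathcal I^\sharp:\mathbb C\to\Lc(Y;X)$, equal to the trivial left inverse for $\sigma\geq\omega$, such that
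\[
\mathcal I^\sharp H=I,\qquad\|\mathcal I^\sharp\|+\|\dbar\mathcal I^\sharp\|\leq e^{Cw}.
\]
Because $H$ is holomorphic, $\dbar\mathcal I^\sharp(s)$ vanishes on $\opRange H(s)$. Let $x=\mathcal I^\sharp v$. Then $\|x\|_X\lesssim e^{Cw}\|\varphi\|_X$ and, by \eqref{eq:claim},
\[
\|\dbar x\|_X\leq e^{Cw}\big(d+\|\dbar v\|_Y\big)\lesssim e^{C\mathcal E_\ell}\|y\| .
\]
On the line $\sigma=\omega$ we have $x(s)=(s-A^*)^{-1}\varphi$. Let $\gamma$ be holomorphic near $\{\sigma\leq\omega\}$ and satisfy there
\begin{equation}\label{eq:gamma}
|\gamma|\,e^{C\mathcal E_\ell}\lesssim\jap s^{-3},
\end{equation}
with $C$ large enough. Stokes' formula applied to \eqref{eq:calculus} yields
\begin{equation}\label{eq:final}
\|\gamma(A^*)\varphi\|_X=\frac1\pi\Big\|\int_{\sigma<\omega}\gamma\,\dbar x\ d\sigma\,d\tau\Big\|_X\lesssim\|y\| .
\end{equation}
By density this inequality holds for all $\varphi\in X$.

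If $\ell=\Re Z^a$, then $\mathcal E_\ell\lesssim\jap s^a\log(2+|s|)$. By Lemma \ref{lem:W}, $\gamma=1/P$ satisfies \eqref{eq:gamma} when $\nu<1/a$, and \eqref{eq:final} is \eqref{eq:obs_W}.

If $\ell=L\log|Z|$, we use $C\mathcal E_\ell\leq T|\sigma|+C'\ell$. The function $\gamma(s)=e^{Ts}(\omega+1-s)^{-N}$ thus satisfies \eqref{eq:gamma} for $N$ large. Applying \eqref{eq:final} to $(\omega+1-A^*)^N\varphi$ gives \eqref{eq:defect}.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}
\subsection{Arbitrary semigroups}
\begin{proof}[Proof of Theorem \ref{theo:main}]
The equivalence of (iii) and (iv) is Proposition \ref{prop:iterated}. If (iii) holds, Propositions \ref{prop:weights} and \ref{prop:max} give a time $T$ such that \eqref{eq:obs_W} holds for all $\nu<1/a$. By Lemma \ref{lem:reduction}, (i) and (ii) hold for all $\mu<1/a$. By the same Lemma, (ii) at $(T,\mu)$ implies (i) at $(T,\mu')$ for all $\mu'\in(1,\mu)$. Finally (i) implies (iii) for all $a\in(1/\mu,1)$, by Propositions \ref{prop:entire} and \ref{prop:pi}.
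\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:time}]
Suppose that (i) or (ii) holds at $(T,\mu)$ with $\mu>1/a$. Decreasing $\mu$ slightly, we may assume that it is (i). Choose $a'\in(1/\mu,a)$. Propositions \ref{prop:entire} and \ref{prop:pi} give
\[
\log\cK(i\tau,|\tau|^a)\leq\frac T\pi|\tau|^a+C|\tau|^{a'},\qquad|\tau|\geq1 .
\]
Hence $\pi\theta(a)\leq T$, which is the second assertion. By Theorem \ref{theo:main}, such a pair $(T,\mu)$ exists for each $\mu\in(1/a,1/a_0)$, so $\theta(a)$ is finite.

The first assertion follows from the second part of Proposition \ref{prop:weights} with $\varepsilon$ small, Proposition \ref{prop:max} and Lemma \ref{lem:reduction}. It shows that $T_*\leq\pi\theta(a)$ for all $a\in(a_0,1)$. The second assertion shows that $\pi\limsup_{a\to1}\theta(a)\leq T_*$. This proves the formula.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:parabolic}]
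By duality, the bound on the cost gives $e^{-\omega t}\|S_t^*\varphi\|_X\lesssim e^{Ct^{-m}}\|F_1^*\varphi\|_{L^2}$ for all $t>0$. Hence \eqref{eq:obs_W} holds with $T=1$ as soon as $\mathbb E[\exp(Ct_\infty^{-m})]$ is finite. For $p>0$, Markov's inequality and Lemma \ref{lem:W} give
\[
\mathbb P(t_\infty\leq t)\leq e^{pt}\,\mathbb E[e^{-pt_\infty}]=\frac{e^{pt}}{P(\omega-p)}\lesssim e^{pt-cp^{1/\nu}} .
\]
Optimizing in $p$ we get $\mathbb P(t_\infty\leq t)\lesssim\exp(-ct^{-1/(\nu-1)})$. It is therefore enough to take $\nu<1+1/m$.

If the semigroup is analytic, the trivial left inverse is uniformly bounded on $\mathbb D(i\tau,|\tau|^a)$ for $|\tau|$ large. By Lemma \ref{lem:norms}, $\theta(a)=0$, so (ii) holds at every time $T>0$. Since $\|A^kS_T\|\leq C_T^{k+1}k!$, the vector $-S_Tz_0$ belongs to $G^\mu(A)$, hence to $F_T(L^2)$.
\end{proof}

\subsection{Groups}
\begin{proof}[Proof of Theorem \ref{theo:groups}]
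We may assume that $\|S_t\|\leq Me^{(\omega-1)|t|}$ for all $t\in\mathbb R$.

\underline{Step 1:} We prove the second statement. For a group, \eqref{eq:defect} is equivalent to $\|\varphi\|_X\lesssim\|F_T^*\varphi\|_{H^N}$. By Propositions \ref{prop:entire} and \ref{prop:pi}, it implies the logarithmic test and $\theta_0(L)\leq T/\pi+C/L$. Conversely the logarithmic test implies \eqref{eq:defect} for some $N$ and $T$, by Propositions \ref{prop:weights} and \ref{prop:max}. (This implication holds for any semigroup.)

Let $T_\sharp$ be the infimum of the times in question. We have just seen that $\pi\limsup_L\theta_0(L)\leq T_\sharp$. By the second part of Proposition \ref{prop:weights}, for each $\varepsilon$ and all large $L$,
\[
T_\sharp\leq\frac{\pi(\theta_0(L)+2\varepsilon)}{1-10\varepsilon}+\pi\varepsilon .
\]
Hence $T_\sharp\leq\pi\liminf_L\theta_0(L)$.

\underline{Step 2:} For the first statement we introduce an auxiliary system, with state space $\ell^2(\mathbb Z;X)$ and input space $\ell^2(\mathbb Z;U)$, defined by
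\[
\tilde A^*(\varphi_k)_k=\big((A^*-ik)\varphi_k\big)_k,\qquad\tilde B^*(\varphi_k)_k=(B^*\varphi_k)_k .
\]
By admissibility, $B^*(s-A^*)^{-1}$ is bounded on the line $\sigma=\omega$, so $\tilde B^*$ is bounded on $D(\tilde A^*)$. It is admissible, since the $k$-th output is $e^{-ikt}B^*S_t^*\varphi_k$. Restricting a norm to one component, and conversely summing the squares of norms on the components, we see that the Hautus constant of this system is
\[
\tilde\cK(s,r)=\sup_{k\in\mathbb Z}\cK(s+ik,r).
\]
Write $\cK_\infty(r)=\sup_\tau\cK(i\tau,r)$ and $\theta_\infty=\limsup_{r\to\infty}r^{-1}\log\cK_\infty(r)$.

If $\Sigma(A,B)$ is exactly controllable at time $T$ with $L^2$ control laws, so is the auxiliary system. By \eqref{eq:monotone} and \eqref{eq:pi},
\[
\log\cK_\infty(r)\leq\log\tilde\cK(0,r+1)\leq\frac{Tr}\pi+C\log(2+r).
\]
Thus $\pi\theta_\infty\leq T$.

\underline{Step 3:} Conversely let $T>\pi\theta_\infty$. Then $\cK_\infty(r)\leq e^{C(1+r)}$ for all $r$, and $\tilde\cK(s,r)\leq\cK_\infty(r+|\sigma|)$ by \eqref{eq:monotone}. The auxiliary system satisfies $(H_w)$ with $w=\jap s^{1/2}$ and $c=1/4$: we use this bound if $|\sigma|\leq2\omega+w(s)$, and the trivial left inverse otherwise. Its numbers $\theta(a)$ are at most $\theta_\infty$. By Theorem \ref{theo:time} it satisfies \eqref{eq:obs_gevrey} at time $T$, for some $\mu>1$.

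Let $0<\delta<1$ and let $\beta\in C_c^\infty(0,\delta)$ be nonzero, of Gevrey order less than $\mu$. For $\varphi\in D(A^*)$ put $y(t)=B^*S_t^*\varphi$ and
\[
\varphi_k=\int\beta(t')e^{-ikt'}S_{t'}^*\varphi\,dt'\ \in\ G^\mu(A^*-ik).
\]
Applying \eqref{eq:obs_gevrey} to the sequence whose only nonzero term is $\varphi_k$, in position $k$, we get
\[
\|\varphi_k\|_X^2\leq C\sum_{j\geq0}\frac1{j!^{2\mu}}\int_0^T\Big\|\int\beta^{(j)}(t'-t)e^{-ikt'}y(t')\,dt'\Big\|_U^2dt .
\]
We sum over $k$ and use Parseval's identity on both sides. This gives
\[
\int|\beta(t)|^2\|S_t^*\varphi\|_X^2\,dt\leq C\|\beta\|^2_{\cG^\mu}\|y\|^2_{L^2(0,T+\delta;U)} .
\]
For a group the left hand side is at least $c\|\varphi\|_X^2$. The system is therefore exactly controllable with $L^2$ control laws at time $T+\delta$, and $\delta$ is arbitrarily small.
\end{proof}

\subsection{A counter-example}\label{sec:counter}
Theorem \ref{theo:main} fails for $a=1$. Let $X$ be the Hardy space of the unit disc, $U=\mathbb C$, and
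\[
(S_t\varphi)(\zeta)=\varphi(e^{-t}\zeta),\qquad B^*\varphi=\varphi(1/2),
\]
so that $A=A^*=-\zeta\partial_\zeta$. The equation $H(s)\varphi=(\xi,\eta)$ is the Cauchy problem $\zeta\varphi'+s\varphi=\xi$, $\varphi(1/2)=\eta$. We integrate it along the segment $[1/2,1]$, on which $|\xi(\zeta)|\leq(1-\zeta)^{-1/2}\|\xi\|_X$, and then once around the unit circle. Projecting the result onto $X$ gives a left inverse on $\mathbb C$ bounded by $e^{C\jap s}$. Hence $(H_w)$ holds with $w=\jap s$.

However, the polynomials $\varphi_n=(1-\zeta)^n$ satisfy $(\varphi_n,1)_X=1$, while $F_T^*\varphi_n=(1-e^{-t}/2)^n$ tends to zero uniformly on $[0,T]$. So the eigenvector $1$ is never reachable with $L^2$ control laws, and (ii) fails.

\section{Applications}\label{sec:applications}
\subsection{A fluid-structure model}
The system of \cite{ZZ} couples a heat equation on $(0,1)$ with a wave equation on $(-1,0)$, and is controlled at $x=1$. We use its realization given in \cite[Section 6]{Davron}. The state space is
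\[
X=\big\{(f,g,h)\in H^1(0,1)\times H^1(-1,0)\times L^2(-1,0):\ f(1)=g(-1)=0,\ f(0)=g(0)\big\},
\]
the input space is $U=\mathbb C$, and
\[
A^*(f,g,h)=(f_{xx},h,g_{xx}),\qquad B^*(f,g,h)=f_x(1).
\]
The domain of $A^*$ consists of the $(f,g,h)\in X$ such that $(f_{xx},h,g_{xx})\in X$ and $f_x(0)=g_x(0)$.

\begin{Proposition}
This system is exactly controllable with control laws in $(\cG^\mu(0,T))^*$ if $T>2$ and $1<\mu<2$. If $\mu>2$, it is not null controllable with such control laws, at any time.
\end{Proposition}

For this model and its variants, Riesz basis methods give more precise weights, see \cite[Theorem 4.3]{ZZ} and \cite{DLM,HYZ}. The point here is that the positive part needs no information on the spectrum.

\begin{proof}
Let $H(s)(f,g,h)=((f_1,g_1,h_1),\eta)$. The heat component solves the Cauchy problem
\[
f_{xx}=sf-f_1,\qquad f(1)=0,\qquad f_x(1)=\eta .
\]
Its solution operator, with values in $H^2(0,1)$, is entire in $s$ and bounded by $e^{C\jap s^{1/2}}$. The Riemann invariants $p=h+g_x$ and $q=h-g_x$ satisfy
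\[
\left\lbrace\begin{array}{l}
sq+q_x=h_1-g_{1,x},\\
q(0)=sf(0)-g_1(0)-f_x(0),
\end{array}\right.
\qquad
\left\lbrace\begin{array}{l}
sp-p_x=h_1+g_{1,x},\\
p(-1)=-q(-1).
\end{array}\right.
\]
We solve for $q$ and then for $p$. Each step is entire in $s$ and costs a factor $Ce^{\sigma_+}$. We set $h=(p+q)/2$ and $g(x)=\int_{-1}^x(p-q)/2$, and we project $(f,g,h)$ orthogonally onto $X$. This gives a left inverse satisfying \eqref{eq:entire} with $T=2$ and $w=\jap s^{1/2}$. By Proposition \ref{prop:pi}, (iii) holds with the exponent $1/2$, and $\pi\theta(a)\leq2$ for $a>1/2$. Theorem \ref{theo:time} gives the first assertion.

For the second one we use the estimates of \cite{ZZ} recalled in \cite[Section 6]{Davron}. There are normalized eigenvectors $\varphi_k$ of $A^*$ whose eigenvalues are $O(|k|)$ and have bounded real parts, and which satisfy $\|F_T^*\varphi_k\|_{L^2}\lesssim e^{-\sqrt{|k|}}$. Hence $\|F_T^*\varphi_k\|_{\cG^\mu}\lesssim\exp(C|k|^{1/\mu}-\sqrt{|k|})$. For $\mu>2$ this tends to zero, while $\|S_T^*\varphi_k\|_X$ does not.
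\end{proof}

\subsection{A heat-Schr\"odinger model}
Let $\Omega\subset\mathbb R^d$ be a smooth, bounded and connected open set, and let $\mathcal O\subset\Omega$ be open and nonempty. Let $\kappa:\Omega\to\mathbb C$ be measurable, with $\Re\kappa\geq0$ and $\kappa,1/\kappa\in L^\infty(\Omega)$. We consider
\begin{equation}\label{eq:mixed}
\left\lbrace\begin{array}{cccc}
z_t&=&\Delta(\kappa z)+1_{\mathcal O}u,&\text{in }\Omega,\\
\kappa z&=&0,&\text{on }\partial\Omega,
\end{array}\right.
\end{equation}
with $X=H^{-1}(\Omega)$ and $U=L^2(\mathcal O)$. If $\kappa$ takes the two values $1$ and $i$, this is a heat equation coupled with a Schr\"odinger equation through an arbitrary measurable partition of $\Omega$.

The operator $Az=\Delta(\kappa z)$, with domain $\{z\in L^2:\kappa z\in H_0^1\}$, is boundedly invertible and satisfies $(Az,z)_X=-\int\kappa|z|^2$. It thus generates a contraction semigroup, which is analytic if $|\arg\kappa|\leq\alpha<\pi/2$. The control operator is bounded.

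\begin{Proposition}
For all $T>0$ and $1<\mu<3/2$, the system \eqref{eq:mixed} is exactly controllable at time $T$ with control laws in $(\cG^\mu(0,T;U))^*$. If moreover $|\arg\kappa|\leq\alpha<\pi/2$, it is null controllable at every time with $L^2$ control laws.
\end{Proposition}

\begin{proof}
We identify $X$ with $H_0^1(\Omega)$ through $(-\Delta)^{-1}$. Then $D(A^*)\subset H^2\cap H^1_0$, $A^*\varphi=\bar\kappa\Delta\varphi$ and $B^*\varphi=\varphi|_{\mathcal O}$. Norms without subscript are those of $L^2(\Omega)$.

The elliptic Carleman estimate of \cite{FI} provides a bounded function $\beta\geq0$ such that, for all large $\lambda$ and all $\varphi\in H^2\cap H_0^1$,
\[
\lambda^{3/2}\|e^{\lambda\beta}\varphi\|\lesssim\|e^{\lambda\beta}\Delta\varphi\|+\lambda^{3/2}\|e^{\lambda\beta}\varphi\|_{L^2(\mathcal O)} .
\]
Let $r\geq1$ and take for $\lambda$ a large multiple of $r^{2/3}$. Since $1/\kappa$ is bounded,
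\[
4r\|e^{\lambda\beta}\varphi\|\leq\|e^{\lambda\beta}A^*\varphi\|+e^{C\lambda}\|B^*\varphi\|_U .
\]
From $\|\nabla\varphi\|^2\leq\|\varphi\|\|\Delta\varphi\|$ we also get $r\|\nabla\varphi\|\leq\frac b4(r\|\varphi\|+\|A^*\varphi\|)$, where $b$ is a large multiple of $r^{1/2}$. Define $\|\varphi\|_*^2=\|\nabla\varphi\|^2+b^2\|e^{\lambda\beta}\varphi\|^2$. Then
\[
r\|\varphi\|_*\leq\frac b4\|A^*\varphi\|+2br\|e^{\lambda\beta}\varphi\|\leq\|A^*\varphi\|_*+be^{C\lambda}\|B^*\varphi\|_U .
\]
Thus $\cK(0,r)\leq\exp(Cr^{2/3})$. By \eqref{eq:monotone}, (iii) holds with the exponent $2/3$, and $\theta(a)=0$ for $a>2/3$. We conclude with Theorem \ref{theo:time} and Corollary \ref{coro:parabolic}.
\end{proof}

\end{document}
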